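# Optimal rates for recursive kernel conditional density estimation from censored records in order of enrolment or follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract:** The recursive conditional density estimator of Khardani and Semmar gives each censored record a bandwidth determined by its position in the file. We study two orders of the file: enrolment order under a common closing date, and decreasing follow-up time, which makes the Kaplan–Meier weights recursive as well. Suppose that the joint density of the lifetime and of $d$ covariates is $C^2$ and bounded below on a cube, and that the censoring distribution function is Hölder of order $\beta\le2$. In both orders we find the best exponent of convergence for the worst-case pointwise root mean squared error of the numerator of the estimator. The kernels are deterministic and obey a support and growth condition. The exponent is $\beta/(2\beta+d+1)$ for the original estimator, $2\beta/((d+4)\beta+2)$ for nonnegative kernels, and $\min\{\beta/(2\beta+1),2/(d+5)\}$ for signed kernels. The bounds pass to the conditional density when the denominator is bounded and sufficiently accurate. We also obtain the limit law of the original estimator for power bandwidths, and an example in which its confidence interval has coverage tending to zero.

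**AMS subject classifications:** 62G07, 62G20, 62N02, 62C20.

**Keywords and phrases:** Censored data, conditional density, Kaplan–Meier estimator, minimax lower bound, recursive estimation, staggered entry.

## 1. Introduction

A recursive kernel estimator smooths the $i$-th record with a bandwidth $h_i$ that is chosen without knowing the final sample size and is never revised. Its theory assumes that the position of a record carries no information about its content. Censored data can violate this assumption in an ordinary way. If all subjects are followed until a common closing date, a file kept in order of enrolment is sorted by decreasing censoring time. There is also a reason to sort deliberately. Khardani and Semmar [6, Remark 2.1] point out that the Kaplan–Meier weights in their estimator are not recursive, and this defect disappears when the records are read by decreasing follow-up time. We determine how much of their rate of convergence can be kept in these two orders.

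Recursive kernel estimators go back to [14, 15]. Weighted versions were compared with nonrecursive estimators in [5, 8], where recursion costs only a constant factor. For censored responses, [6] gave consistency rates and asymptotic normality for the conditional density. Later work treats adaptive tuning [11], almost complete convergence [7], conditional hazards [2] and anytime-valid bands [9]. These papers take the records to be i.i.d. in the order of processing. The assumption is explicit in [9], which names enrolment order as an instance. It does hold there if censoring is unrelated to the date of entry, whereas we treat the opposite case. The lower bounds of [10] concern the memory needed to estimate a whole function. We know of no published lower bound for the orders considered here.

When the order is independent of the data, the classical rate $n^{-2/(d+5)}$ of [13] needs no smoothness of the censoring distribution $G$. We show that in our two orders a single kernel recursion pays for the roughness of $G$, and we compute the price. Let $G$ be Hölder of order $\beta\le2$. Within the class of estimators defined in Sections 2 and 3:

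- the estimator of [6] can keep the classical rate only if $\beta=2$, and the same is true of all nonnegative kernels;
- signed kernels can keep it if and only if $\beta\ge2/(d+1)$;
- if $G$ is only continuous, as in [6], no polynomial rate holds uniformly.

The mechanism is that the position of a record, and hence its bandwidth, depends on its lifetime through $G$. The estimator thus behaves like a variable bandwidth estimator in the sense of [1], with a rough bandwidth function. For the lower bound, we show that this effect, integrated over all later sample sizes, forces any accurate kernel to concentrate on a short time interval. The signed construction uses the combination principle of Smolyak [12].

Section 2 presents the estimators. Section 3 states the results and reduces them to lemmas. Section 4 compares the exponents, and Section 5 proves the lemmas.

## 2. Presentation of the estimates

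Let $(X_j,T_j,C_j)$, $1\le j\le n$, be i.i.d. in $\mathbb R^d\times\mathbb R\times\mathbb R$, with $d\ge1$ and $C$ independent of $Z=(X,T)$. The records are $(X_j,Y_j,\delta_j)$, where $Y_j=T_j\wedge C_j$ and $\delta_j=\mathbb 1_{\{T_j\le C_j\}}$. We write $g$ for the density of $Z$, $\ell$ for that of $X$, and $\phi=g/\ell$ for the conditional density. The survival functions of $T$, $C$ and $Y$ are $\bar F$, $\bar G$ and $\bar H=\bar F\bar G$. The Kaplan–Meier estimator of $\bar G$ is
$$\bar G_n(y)=\prod_{j:\,Y_j\le y}\Big(1-\frac{1-\delta_j}{\#\{l:Y_l\ge Y_j\}}\Big).$$

Let $\rho_j$ be the position of record $j$ in the file. In **Order C** the $C_j$ decrease along the file. This is enrolment order under a common closing date. In **Order Y** the $Y_j$ decrease.

Fix $z_0=(x_0,t)$. We consider the estimators of $g(z_0)$ of the form
$$\hat g_n=c_nV_n,\qquad V_n=\sum_{j=1}^n\frac{\delta_j}{n\bar G_n(Y_j-)}\,\psi_{\rho_j}(X_j,Y_j).\tag{2.1}$$
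Here $(c_n)$ is a deterministic sequence, and $\psi_1,\psi_2,\dots$ are deterministic bounded measurable functions that do not depend on $n$. The estimator of [6] is $\hat\phi_n=\hat g_n/\ell_n$, with $c_n=1$ and $\psi_i=k_{h_i,h_i}$, where
$$k_{h,b}(x,y)=\frac1{h^db}K\Big(\frac{x_0-x}h\Big)L\Big(\frac{t-y}b\Big),\qquad \ell_n=\frac1n\sum_{j=1}^n\frac1{h_{\rho_j}^d}K\Big(\frac{x_0-X_j}{h_{\rho_j}}\Big).$$
The left limit in (2.1) only avoids a zero denominator at the largest observation. Weighted recursions correspond to $\psi_i=w_ik_{h_i,h_i}$ and $c_n=n/\sum_{i\le n}w_i$.

**Remark 2.1.** In Order Y, label the records by position. Then $\bar G_n(Y_i-)=\prod_{j=i+1}^n(1-(1-\delta_j)/j)$. Appending record $n$ multiplies all earlier weights in (2.1) by $1-\delta_n/n$, so
$$V_n=V_{n-1}+\frac{\delta_n}n\big(\psi_n(X_n,Y_n)-V_{n-1}\big).$$
The whole numerator is therefore recursive. This identity is a form of the redistribution construction of the Kaplan–Meier estimator; see [4].

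One notation covers both orders. Put $U_j=\bar G(C_j)$ in Order C and $U_j=\bar H(Y_j)$ in Order Y. For continuous $G$, the $U_j$ are i.i.d. uniform and $\rho_j=\#\{l:U_l\le U_j\}$ a.s. Moreover,
$$\text{given } Z=(x,y)\text{ and }\delta=1,\quad U\text{ has the law of }\xi\,\Gamma(y).\tag{2.2}$$
In Order C, $\Gamma=\bar G$ and $\xi$ is uniform on $(0,1)$. In Order Y, $\Gamma=\bar H$ and $\xi=1$.

## 3. Assumptions and main results

Fix $z_0\in(0,1)^{d+1}$, $\tau\in(t,1)$ and $M_0\ge2$, and put $\mathcal D=[0,1]^d\times[0,\tau]$. The letter $M$ denotes a generic constant. The norm $\|\cdot\|_{C^2}$ is the largest supremum norm of the partial derivatives of orders $0$, $1$ and $2$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

**Assumption A1.** $Z$ takes its values in $[0,1]^{d+1}$, where $g$ is $C^2$, $g\ge1/2$ and $\|g\|_{C^2}\le M_0$. The function $G$ is continuous and $\bar G(1)\ge1/8$.

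**Assumption A2($\beta$).** On $[0,1]$:

- if $0<\beta\le1$, then $|G(y)-G(y')|\le M_0|y-y'|^\beta$;
- if $1<\beta\le2$, then $|G'|\le M_0$ and $|G'(y)-G'(y')|\le M_0|y-y'|^{\beta-1}$.

**Assumption K.** The $\psi_i$ vanish outside $\mathcal D$, and $\Phi_n=\max_{i\le n}|\psi_i|$ satisfies $\sup\Phi_n=O(n)$ and $\int\Phi_n=O(n^{1/7})$.

Let $\mathcal P_0$ be the set of laws satisfying A1, and $\mathcal P_\beta$ the subset that also satisfies A2($\beta$). The risk is
$$\mathcal R_n(\hat g_n)=\sup_{\mathcal P_\beta}\|\hat g_n-g(z_0)\|_2 .$$
We use the same notation for estimators of $\phi(t|x_0)$ and $\ell(x_0)$. Under A1 we have $\Gamma\ge\gamma_0:=(1-\tau)/16$ on $[0,\tau]$. Under A2($\beta$), the Hölder norm of order $\beta$ of $\Gamma$ is also uniformly bounded there.

**Remark 3.1.** Let $K$ and $L$ be bounded with compact support. Then $\psi_i=k_{h_i,h_i}$ satisfies Assumption K whenever the supports lie in $\mathcal D$ and $n\min_{i\le n}h_i^{d+1}$ stays away from zero. Indeed $\Phi_n(z)\le M\min(n,|z-z_0|^{-d-1})$, so $\int\Phi_n=O(\log n)$. The bandwidths need not be monotone. As in [6], times are real numbers, so censoring may occur before the support of $T$ begins.

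### 3.1. Optimal rates of convergence

Among the estimators (2.1) that satisfy Assumption K we distinguish three classes:

- $\mathcal E_1$: $c_n=1$ and $\psi_i=k_{h_i,h_i}$, with any bounded compactly supported $K,L$ and any bandwidths;
- $\mathcal E_2$: $c_n\ge0$ and $\psi_i\ge0$;
- $\mathcal E_3$: no further restriction.

**Theorem 3.2.** *Let $0<\beta\le2$, let the file be in Order C or in Order Y, and set*
$$r_1=\frac\beta{2\beta+d+1},\qquad r_2=\frac{2\beta}{(d+4)\beta+2},\qquad r_3=\min\Big\{\frac\beta{2\beta+1},\frac2{d+5}\Big\}.$$
*For $e=1,2,3$, every estimator in $\mathcal E_e$ satisfies*
$$\limsup_{n\to\infty}n^{r_e}\,\mathcal R_n(\hat g_n)>0,$$
*and some estimator in $\mathcal E_e$ satisfies $\mathcal R_n(\hat g_n)=O(n^{-r_e})$.*

Since $r_3\to0$ as $\beta\to0$, no estimator in $\mathcal E_3$ has a polynomial rate uniformly over $\mathcal P_0$.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $\hat g_n\in\mathcal E_e$ and let $\check\ell_n$ be any estimator of $\ell(x_0)$ with values in $[1/2,M_0]$. Then*
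$$\limsup_{n\to\infty}n^{r_e}\big\{\mathcal R_n(\hat g_n/\check\ell_n)+\mathcal R_n(\check\ell_n)\big\}>0 .$$
*Both risks are $O(n^{-r_e})$ for a suitable $\hat g_n\in\mathcal E_e$, with $\check\ell_n$ a truncated recursive estimator $\ell_n$.*

The obstruction concerns a single recursion, as the next result shows.

**Proposition 3.4.** *There are two estimators in $\mathcal E_3$, and a choice between them that depends only on $n$, such that the chosen estimator has risk $O(n^{-2/(d+5)})$ uniformly over $\mathcal P_0$, in both orders.*

**Remark 3.5.** Each of these two estimators has the classical rate along a subsequence. The upper limit in Theorem 3.2 therefore cannot in general be replaced by a lower limit. The theorem makes no claim about kernels chosen from the data or from advance knowledge of $n$.

#### 3.1.1. Proof of the lower bounds in Theorem 3.2

Let $\tilde V_n$ be $V_n$ with $\bar G$ in place of $\bar G_n$. We use three lemmas.

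**Lemma 3.6.** *Under Assumption K, uniformly over $\mathcal P_0$,*
$$\|V_n-\tilde V_n\|_2\le Mn^{-1/2}\Big(1+\int\Phi_n\Big).$$

**Lemma 3.7.** *If an estimator (2.1) has $\mathcal R_n(\hat g_n)=o(n^{-r})$ for some $r>0$, then $c_n$ has a finite limit $c\ne0$, and $c/c_n=1+o(n^{-r})$.*

Lemma 3.7 does not need Assumption K. In particular, it excludes any polynomial rate for the weights $w_i=i^\gamma$ with $\gamma\ne0$.

**Lemma 3.8.** *Suppose that Assumption K holds, that $c_n=1$, and that $\mathcal R_n(\hat g_n)=o(n^{-r})$ with $0<r\le1/3$. Then there are functions $\kappa_s(x,y)=\sum_ip_i(s,y)\psi_i(x,y)$ on $\mathcal D$, where $(p_i(s,y))_i$ is a probability vector, such that, as $s\to\infty$:*

*(i) $\int\kappa_s^2=o(e^{(1-2r)s})$;*

*(ii) $\int\kappa_s\varphi=\varphi(z_0)+o(e^{-rs})\|\varphi\|_{C^2}$, uniformly over the $C^2$ functions $\varphi$ on the cube that vanish for $y\ge\tau$;*

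*(iii) with $b=e^{-rs/\beta}$, the following quantity stays bounded away from zero:*
$$J(s)=\int_{-2}^2\int_{|y-t|\le2b}|\kappa_{s+v}(x,y)|\,dx\,dy\,dv .$$

Suppose that an estimator in $\mathcal E_e$ has risk $o(n^{-r})$ with $r=r_e$. Note that $r\le2/(d+5)\le1/3$. By Lemma 3.7 we may replace $c_n$ by $c$ and absorb $c$ into the $\psi_i$, without leaving $\mathcal E_e$. Lemma 3.8 then applies. By (i) and the Cauchy–Schwarz inequality, a subset of $\mathcal D$ of volume $\upsilon$ contributes to $J(s)$ at most
$$o\big(\{\upsilon\,e^{(1-2r)s}\}^{1/2}\big).\tag{3.1}$$

*Class $\mathcal E_3$.* If $r=\beta/(2\beta+1)$, then $be^{(1-2r)s}=1$. So (3.1) gives $J(s)\to0$, which contradicts (iii).

If $r=2/(d+5)$, let $\varphi$ be a smooth bump of width $h=e^{-rs/2}$ with $\varphi(z_0)=1$. Then (ii) gives $\int\kappa_s\varphi\to1$. Since $h^{d+1}e^{(1-2r)s}=1$, (i) gives $\int\kappa_s\varphi\to0$, again a contradiction.

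*Class $\mathcal E_2$.* Here $\kappa_s\ge0$. Put $h=e^{-rs/2}$, so that $bh^de^{(1-2r)s}=1$. By (3.1), the region $|x-x_0|\le h$ contributes $o(1)$ to $J(s)$. Let $\eta\ge0$ be smooth, equal to $1$ near $t$ and to $0$ on $[\tau,1]$. By (ii), the remaining region contributes at most
$$h^{-2}\int_{-2}^2\int\kappa_{s+v}(x,y)\,|x-x_0|^2\eta(y)\,dx\,dy\,dv=h^{-2}o(e^{-rs})=o(1).$$
This contradicts (iii).

*Class $\mathcal E_1$.* Now $b^{d+1}e^{(1-2r)s}=1$. For fixed $A>0$, the region $|x-x_0|\le Ab$ contributes $o(1)$ by (3.1). A kernel $k_{h_i,h_i}$ can be nonzero outside this region only if $h_i\ge Ab/M$. Hence, for every $i$ and $y$,
$$\int_{|x-x_0|>Ab}|\psi_i(x,y)|\,dx\le \frac M{Ab}.$$
The same bound holds for the mixture $\kappa_{s+v}$, so $\limsup J(s)\le M/A$. Letting $A\to\infty$ contradicts (iii). ∎

#### 3.1.2. Proof of the upper bounds, Corollary 3.3 and Proposition 3.4

From now on $K$ and $L$ are even $C^2$ probability densities. Their supports are small enough for $k_{h,b}$ to vanish outside $\mathcal D$ whenever $h,b\le1$.

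We use families $(\psi_\nu)_{\nu>0}$ of functions that vanish outside $\mathcal D$, are continuous and piecewise $C^1$ in $\nu$, and satisfy $\psi_\nu=\psi_1$ for $\nu\le1$. Put $\Phi_n^*=\sup_{\nu\le n}(|\psi_\nu|+\nu|\partial_\nu\psi_\nu|)$. For $0<\alpha<1$, call the family *$\alpha$-regular* if
$$\int\Phi_n^*=O(\log^2n),\qquad \sup\Phi_n^*+\int(\Phi_n^*)^2=O(n^\alpha).$$
Such a family satisfies Assumption K. Define
$$\zeta_{n,j}=\frac{\delta_j}{\bar G(Y_j)}\psi_{nU_j}(X_j,Y_j),\qquad \mathcal M(\nu)=\int_{\mathcal D}\psi_{\nu\Gamma(y)}(x,y)\,g(x,y)\,dx\,dy .$$

**Lemma 3.9.** *For an $\alpha$-regular family, uniformly over $\mathcal P_0$,*
$$\Big\|V_n-\frac1n\sum_{j=1}^n\zeta_{n,j}\Big\|_2=o(n^{(\alpha-1)/2}),\qquad \mathbb E\zeta_{n,1}=\mathbb E\,\mathcal M(n\xi),\qquad \mathbb E\zeta_{n,1}^2=O(n^\alpha).$$

**Lemma 3.10.** *Let $p,q>0$, $pd+q<1$ and $2p\ge q\beta$. The family $\psi_\nu=k_{\nu^{-p},\nu^{-q}}$, $\nu\ge1$, is $(pd+q)$-regular. Uniformly over $\mathcal P_\beta$ and $\nu>0$,*
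$$|\mathcal M(\nu)-g(z_0)|\le M\nu^{-q\beta}.$$

**Lemma 3.11.** *Let $\beta\le2/(d+1)$ and $r=\beta/(2\beta+1)$. There is a $(1-2r)$-regular family such that, uniformly over $\mathcal P_\beta$ and $\nu>0$,*
$$|\mathcal M(\nu)-g(z_0)|\le M\nu^{-r}.$$

**Lemma 3.12.** *If $h_i=i^{-p}$ with $0<p<1/2$, then, uniformly over $\mathcal P_0$,*
$$\|\ell_n-\ell(x_0)\|_2=O(n^{-2p}+n^{(pd-1)/2}).$$

Take $c_n=1$. Since $\mathbb E\xi^{-r}<\infty$, Lemma 3.9 shows that a $(1-2r)$-regular family with $|\mathcal M(\nu)-g(z_0)|\le M\nu^{-r}$ has risk $O(n^{-r})$. Such a family is available in each class:

- for $\mathcal E_1$, use Lemma 3.10 with $p=q=r_1/\beta$;
- for $\mathcal E_2$, use it with $p=r_2/2$ and $q=r_2/\beta$;
- for $\mathcal E_3$, use Lemma 3.11. If $\beta>2/(d+1)$, use the inclusion $\mathcal P_\beta\subset\mathcal P_{2/(d+1)}$, for which the lemma gives the exponent $2/(d+5)$.

This completes the proof of Theorem 3.2. ∎

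Corollary 3.3 follows from Theorem 3.2 and the identity
$$\hat g_n-g(z_0)=\check\ell_n\{\hat g_n/\check\ell_n-\phi(t|x_0)\}+\phi(t|x_0)\{\check\ell_n-\ell(x_0)\}.$$
For the upper bound, truncate $\ell_n$ to $[1/2,M_0]$ and apply Lemma 3.12, with $p=r_1/\beta$ if $e=1$ and $p=r_e/2$ otherwise. ∎

For Proposition 3.4 we use the familiar device of overlapping blocks; compare the pre-estimation in [10]. Put $Q=1/\gamma_0$. For $j\ge0$, let $k_j=k_{h,h}$ with $h=Q^{-2j/(d+5)}$. For each parity, define $\Theta_\nu=k_j$ on $[Q^{2j-1},Q^{2j+2}]$ for all $j$ of that parity. Keep $\Theta_\nu$ constant before the first block. Across each gap, interpolate by a fixed smooth step function of $\log\nu$.

The family $\psi_\nu=\partial_\nu(\nu\Theta_\nu)$ is $\frac{d+1}{d+5}$-regular. Indeed, on each dyadic block of $\nu$, both $\psi_\nu$ and $\nu\partial_\nu\psi_\nu$ are combinations, with bounded coefficients, of at most two kernels of bandwidth $\asymp\nu^{-1/(d+5)}$.

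If $Q^{2j}\le n<Q^{2j+2}$, choose the estimator with the parity of $j$. Then $n\Gamma(y)$ lies in the $j$-th block for all $y\in[0,\tau]$, and $\mathbb E\psi_{n\xi\Gamma(y)}=k_j$. In Order Y this holds because $\Theta_\nu$ is constant on the block. In Order C it holds because $\int_0^1\psi_{u\nu}\,du=\Theta_\nu$. Thus $\mathbb E\zeta_{n,1}=\int k_jg=g(z_0)+O(n^{-2/(d+5)})$, and Lemma 3.9 finishes the proof. ∎

### 3.2. Asymptotic normality

We return to the untruncated estimator $\hat\phi_n$ of [6], with $K,L$ as in Section 3.1.2 and a fixed law.

**Assumption N.** $h_i=i^{-a}$ with $1/(d+5)<a<1/(d+1)$.

This is the usual undersmoothing range. For these bandwidths the variance in [6] contains the factor $\theta_{d+1}=1/(1+a(d+1))$.

**Theorem 3.13.** *Under A1, A2($\beta$) and N, there are constants $B_n=O(h_n^\beta)$ such that*
$$\sqrt{nh_n^{d+1}}\,\big(\hat\phi_n-\phi(t|x_0)-B_n\big)\ \Longrightarrow\ \mathcal N\Big(0,\ \theta^*\frac{\phi(t|x_0)}{\ell(x_0)\bar G(t)}\int K^2\int L^2\Big),$$
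*where $\theta^*=\theta_{d+1}\bar G(t)^{a(d+1)}$ in Order C and $\theta^*=\bar H(t)^{a(d+1)}$ in Order Y.*

**Corollary 3.14.** *Let $g=1$ and $\bar G(y)=\exp\{-\frac12(y-t)_+^\beta\}$, with $0<\beta<2$. Under N, in both orders,*
$$B_n\sim\frac{a\beta}2\,h_n^\beta\;\mathbb E\big[(\xi\Gamma(t))^{-a\beta}\big]\int_0^\infty v^\beta L(v)\,dv .$$
*If also $a<1/(2\beta+d+1)$, the coverage probability of the interval in [6, Corollary 3.8] tends to zero.*

The case $\beta=1$ is a shifted exponential censoring law, one of the families simulated in [6], with $t$ placed at the shift.

#### 3.2.1. Proof of Theorem 3.13 and Corollary 3.14

Apply Lemmas 3.9 and 3.10 with $p=q=a$, and set $B_n=\{\mathbb E\zeta_{n,1}-g(z_0)\}/\ell(x_0)$. Since $a\beta<1$, we have $B_n=O(h_n^\beta)$. By (2.2) and a change of variables,
$$h_n^{d+1}\mathbb E\zeta_{n,1}^2=\mathbb E\int h_n^{d+1}\psi_{n\xi\Gamma(y)}^2\frac g{\bar G}\ \longrightarrow\ \mathbb E\big[(\xi\Gamma(t))^{a(d+1)}\big]\frac{g(z_0)}{\bar G(t)}\int K^2\int L^2 .$$
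Dominated convergence in $\xi$ applies because $h_n^{d+1}\int(\Phi_n^*)^2$ is bounded. The expectation on the right equals $\theta^*$.

Since $|\zeta_{n,1}|\le Mh_n^{-d-1}$ and $nh_n^{d+1}\to\infty$, Lindeberg's condition holds. This gives the limit law of $\hat g_n-\mathbb E\zeta_{n,1}$. By Lemma 3.12 and Assumption N, $\sqrt{nh_n^{d+1}}\,(\ell_n-\ell(x_0))\to0$ in probability. Slutsky's lemma proves the theorem.

For the corollary, we use (5.4) and (5.5) from the proof of Lemma 3.10, with $b=(\nu\Gamma(t))^{-a}$. For some constant $c'$,
$$w-1=-\tfrac a2(bv)_+^\beta+c'bv+o(b^\beta),\qquad (w-1)^2=o(b^\beta).$$
The linear term integrates to zero against the even function $(vL)'$. An integration by parts then gives
$$\mathcal M(\nu)-1\sim\frac{a\beta}2\,b^\beta\int_0^\infty v^\beta L(v)\,dv .$$
Put $\nu=n\xi$ and integrate over $\xi$, using Lemma 3.10 for domination. This proves the expansion of $B_n$.

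If $a<1/(2\beta+d+1)$, then $\sqrt{nh_n^{d+1}}B_n\to\infty$. The interval is centred at $\hat\phi_n$ and has length $O_P((nh_n^{d+1})^{-1/2})$, so its coverage tends to zero. ∎

## 4. Numerical comparison

Table 1 evaluates the exponents of Theorem 3.2; no simulation is involved. With one covariate and Lipschitz $G$, a separate bandwidth for time recovers part of the loss, and signed kernels recover all of it. With one covariate and $\beta=1/2$, no estimator in $\mathcal E_3$ recovers all of it.

**Table 1.** *Best exponents of convergence.*

| $d$ | $\beta$ | Original ($r_1$) | Nonnegative ($r_2$) | Signed ($r_3$) | Classical |
|---|---|---|---|---|---|
| 1 | 1/2 | 1/6 | 2/9 | 1/4 | 1/3 |
| 1 | 1 | 1/4 | 2/7 | 1/3 | 1/3 |
| 1 | 2 | 1/3 | 1/3 | 1/3 | 1/3 |
| 2 | 1/2 | 1/8 | 1/5 | 1/4 | 2/7 |
| 2 | 1 | 1/5 | 1/4 | 2/7 | 2/7 |

## 5. Proofs of the intermediate results

**Proof of Lemma 3.6.** The inequality of [3], applied with the roles of $T$ and $C$ exchanged, states that for an absolute constant $M'$ and all $u>0$,
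$$\mathbb P\Big(\sqrt n\sup_y\bar F(y)|\bar G_n(y)-\bar G(y)|>u\Big)\le2.5\,e^{-2u^2+M'u}.$$
Let $\Delta_n=\sup_{y\le\tau}|\bar G_n(y)-\bar G(y)|$ and
$$E_n=\max_{j:\,Y_j\le\tau}\big|\bar G_n(Y_j-)^{-1}-\bar G(Y_j)^{-1}\big|.$$
If $\Delta_n\le1/16$, then $E_n\le M\Delta_n$. In all cases $E_n\le n+8$, because $n\bar G_n(Y_j-)\ge1$. Since $\bar F(\tau)\ge(1-\tau)/2$, it follows that $\|E_n\|_4\le Mn^{-1/2}$.

Now $|V_n-\tilde V_n|\le E_n\sum_j\Phi_n(Z_j)/n$. The terms of this sum are independent, nonnegative and bounded by $M$, and their total mean is at most $M_0\int\Phi_n$. The $L^4$ norm of the sum is therefore at most $M(1+\int\Phi_n)$. Hölder's inequality gives the result. ∎

**Proof of Lemma 3.7.** Take $g=1$. For $q\in[1/2,1]$, let $C$ be uniform on $[1,2]$ with probability $q$, and uniform on $[-1,0]$ otherwise. These laws belong to $\mathcal P_\beta$.

Suppose that exactly $m\ge1$ records are uncensored. In both orders they occupy the first $m$ positions, and each has weight $1/m$ in $V_n$. The conditional mean of $V_n$ is therefore a number $\mu_m$ that depends neither on $n$ nor on $q$. Hence
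$$\sum_{m=1}^n\binom nmq^m(1-q)^{n-m}\,|c_n\mu_m-1|\le\mathcal R_n(\hat g_n).$$
For $m\ge n/2$, the integral of the binomial probability over $q\in[1/2,1]$ is at least $1/(2n+2)$. Thus
$$\sum_{n/2\le m\le n}|c_n\mu_m-1|\le(n+1)\mathcal R_n(\hat g_n).$$

Let $n\le n'\le3n/2$. The sums for $n$ and $n'$ both cover the range $3n/4\le m\le n$. Some $m$ in this range therefore has $|c_n\mu_m-1|+|c_{n'}\mu_m-1|=o(n^{-r})$. It follows that $c_n\ne0$ for large $n$, and that $c_{n'}/c_n=1+o(n^{-r})$ uniformly in $n'$. Multiplying these ratios along a geometric sequence proves the lemma. ∎

**Proof of Lemma 3.8.**

*Step 1: a Poisson sample size.* By Lemma 3.6, $\|V_n-\tilde V_n\|_2=O(n^{-5/14})=o(n^{-r})$. So the risk of $\tilde V_n$ is $o(n^{-r})$, and it is finite for every $n$. Let $N$ be Poisson with mean $e^s$, independent of the records, and put
$$\Sigma_s=e^{-s}N\tilde V_N=e^{-s}\sum_{j\le N}\frac{\delta_j}{\bar G(Y_j)}\psi_{\rho_j}(X_j,Y_j).$$
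We have $\Sigma_s-g(z_0)=e^{-s}N(\tilde V_N-g(z_0))+g(z_0)(e^{-s}N-1)$, and $\mathbb P(N<e^s/2)$ is exponentially small in $e^s$. Hence
$$\sup_{\mathcal P_\beta}\|\Sigma_s-g(z_0)\|_2=o(e^{-rs}).\tag{5.1}$$

Let $\Pi$ be a unit rate Poisson process independent of $\xi$, and define $\Psi(s,z)=\mathbb E\,\psi_{1+\Pi(\xi e^s)}(z)$. This function does not depend on the law of the records, and $|\Psi(s,z)|\le M(1+e^s)$. Seen from a record with $U=u$, the number of earlier records is Poisson with mean $ue^s$. The Mecke formula and (2.2) give
$$\mathbb E\Sigma_s=\int_{\mathcal D}\Psi\big(s+\log\Gamma(y),x,y\big)\,g(x,y)\,dx\,dy.\tag{5.2}$$

Our reference law has $g=1$ and $\bar G(y)=e^{-y}$ for $y\ge0$. Write $\Gamma_0$ for its function $\Gamma$, and set
$$\kappa_s(x,y)=\Psi(s+\log\Gamma_0(y),x,y).$$
This is a mixture of the required form.

*Step 2: proof of (i).* Work under the reference law. Condition on $N$ and on the sorting variables, that is, the $C_j$ in Order C and the $Y_j$ in Order Y. The positions are then fixed, and the summands of $\Sigma_s$ are independent.

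Each summand vanishes with conditional probability at least $c_1=(1-\tau)/2$. In Order C it vanishes when $T_j>\tau$. In Order Y it vanishes when $Y_j>\tau$ or $\delta_j=0$, and $\mathbb P(\delta=0\mid Y=y)=(1-y)/(2-y)$. By the Cauchy–Schwarz inequality, the variance of such a variable is at least $c_1$ times its second moment. The Mecke formula and Jensen's inequality then give
$$\operatorname{Var}\Sigma_s\ge c_1e^{-2s}\,\mathbb E\sum_{j\le N}\frac{\delta_j}{\bar G(Y_j)^2}\psi_{\rho_j}^2(X_j,Y_j)\ge c_1e^{-s}\int\kappa_s^2 .$$
With (5.1), this proves (i).

*Step 3: proof of (ii).* Let $\|\varphi\|_{C^2}\le1$, with $\varphi=0$ for $y\ge\tau$. Take $g=1+c_0(\varphi-\int\varphi)$, where $c_0>0$ is a small constant. We choose $G$ so that $\Gamma=\Gamma_0$.

In Order C we keep $\bar G(y)=e^{-y}$. In Order Y we take $\bar G(y)=e^{-y}(1-y)/\bar F(y)$ on $[0,1)$, and extend it to a continuous survival function. The ratio $(1-y)/\bar F(y)$ equals $1$ at $0$, is constant on $[\tau,1)$, and is within $Mc_0$ of $1$ in $C^2$ norm. So $\bar G$ is decreasing for small $c_0$.

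In both cases the law belongs to $\mathcal P_\beta$. By (5.1) and (5.2), $\int\kappa_sg=g(z_0)+o(e^{-rs})$. The reference law gives $\int\kappa_s=1+o(e^{-rs})$. Now (ii) follows by linearity.

*Step 4: proof of (iii).* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $0<b<\min(t,\tau-t)/2$, put
$$u_\pm(y)=c_0b^\beta\chi\Big(\frac{y-t}b\pm1\Big).$$
Consider the two laws with $g=1$ and $\bar G_\pm(y)=e^{-y-u_\pm(y)}$ for $y\ge0$. They place the same small burst of censoring just before $t$ and just after $t$, respectively. The Hölder norms of order $\beta$ of $u_\pm$ are at most $Mc_0$. So for small $c_0$, both laws belong to $\mathcal P_\beta$, whatever $b$.

For these laws $\Gamma=\Gamma_0e^{-u_\pm}$. By (5.1) and (5.2), uniformly in $b$,
$$\int_{\mathcal D}\big\{\kappa_{s'-u_+(y)}(x,y)-\kappa_{s'-u_-(y)}(x,y)\big\}\,dx\,dy=o(e^{-rs'}).\tag{5.3}$$
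Define
$$D(v,y)=\chi(v+u_+(y))-\chi(v+u_-(y)),\qquad I_b(s)=\int_{\mathbb R}\int_{\mathcal D}\kappa_{s+v}(x,y)D(v,y)\,dx\,dy\,dv .$$
Then $0\le D\le Mb^\beta$, and $D$ vanishes unless $|v|\le2$ and $|y-t|\le2b$. Also
$$\int D(v,t)\,dv=u_+(t)-u_-(t)=c_0b^\beta .$$

For $S>s$, multiply (5.3) by $\chi(s'-s)-\chi(s'-S)$ and integrate over $s'$. This weight lies in $[0,1]$ and is supported in $[s-1,S+1]$. Fubini's theorem applies because $\Psi$ is locally bounded. For each $y$, shift $s'$ by $u_+(y)$ in the first term and by $u_-(y)$ in the second. The result is
$$I_b(s)-I_b(S)=o(e^{-rs}),\qquad\text{uniformly in } b\text{ and }S>s .$$

For fixed $b$, the functions $D(v,\cdot)$ are bounded in $C^2$ and vanish for $y\ge\tau$. By (ii), $I_b(S)\to c_0b^\beta$ as $S\to\infty$. Therefore $I_b(s)=c_0b^\beta+o(e^{-rs})$, uniformly in $b$.

Finally, take $b=e^{-rs/\beta}$. Since $I_b(s)\le Mb^\beta J(s)$, we obtain $\liminf J(s)\ge c_0/M$. ∎

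**Proof of Lemma 3.9.** The two moment statements follow from (2.2) and the bound $|\psi_{nU}|\le\Phi_n^*$. By Lemma 3.6, $\|V_n-\tilde V_n\|_2=O(n^{-1/2}\log^2n)$. It remains to replace $\rho_j$ by $nU_j$ in $\tilde V_n$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_j|\rho_j-nU_j|\le\sqrt n\log n$ except on an event of probability at most $2e^{-2\log^2n}$. That event is negligible, because both averages are bounded by $Mn^\alpha$. Outside it,
$$|\psi_{\rho_j}-\psi_{nU_j}|\le\Phi_n^*\min\Big\{2,\Big|\log\frac{\rho_j}{nU_j}\Big|\Big\}\le4\Phi_n^*\varepsilon_j,\qquad \varepsilon_j=\min\Big\{1,\frac{\log n}{\sqrt n\,U_j}\Big\}.$$
By (2.2) and $\Gamma\ge\gamma_0$, we have $\mathbb E(\delta_j\varepsilon_j\mid Z_j)\le Mn^{-1/2}\log^2n$ when $Z_j\in\mathcal D$. The i.i.d. average $n^{-1}\sum_j\delta_j\varepsilon_j\Phi_n^*(Z_j)$ therefore has mean $O(n^{-1/2}\log^4n)$ and variance $O(n^{\alpha-3/2}\log^2n)$. Since $\alpha>0$, all these errors are $o(n^{(\alpha-1)/2})$ in $L^2$. ∎

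**Proof of Lemma 3.10.** Put $\alpha=pd+q$. For $2^m\le\nu\le2^{m+1}$, the function $|\psi_\nu|+\nu|\partial_\nu\psi_\nu|$ is at most $M2^{\alpha m}$ and is supported in a fixed set of volume $M2^{-\alpha m}$. Summing over $m\le\log_2n$ proves regularity.

The bound on $\mathcal M(\nu)$ is trivial for bounded $\nu$. For large $\nu$, put $b=(\nu\Gamma(t))^{-q}$ and $w=w(v)=\{\Gamma(t+bv)/\Gamma(t)\}^q$. Integrating first in $x$, and using that $K$ is even, we get
$$\mathcal M(\nu)=\int wL(vw)\,g(x_0,t+bv)\,dv+O(\nu^{-2p}).\tag{5.4}$$
Only a bounded range of $v$ contributes, and on it
$$wL(vw)=L(v)+(w-1)(vL(v))'+O((w-1)^2).\tag{5.5}$$
The term $L(v)$ contributes $g(z_0)+O(b^2)$. If $\beta\le1$, then $w-1=O(b^\beta)$. If $\beta>1$, then $w-1=c'bv+O(b^\beta)$ with $c'$ bounded, and $\int v\,(vL(v))'\,dv=0$. In both cases the remaining terms contribute $O(b^\beta)$. Since $b\asymp\nu^{-q}$ and $2p\ge q\beta$, the lemma follows. ∎

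**Proof of Lemma 3.11.** Note that $\beta\le1$. Put $\omega=2/(2d+1)$, so that $\beta<2\omega$ and $\omega d<1$. For an integer $m\ge0$, set
$$\epsilon=2^{-rm},\qquad h=\epsilon^{1/2},\qquad b_j=2^{-j}h.$$
Let $J$ be the least $j\ge0$ with $b_j^\beta\le\epsilon$. Then $b_J\asymp\epsilon^{1/\beta}$ and $J=O(m+1)$. With $l_j=2^{-\omega(J-j)}$, define
$$\Theta_m=k_{h,h}+\sum_{j=0}^{J-1}\big(k_{l_j,b_{j+1}}-k_{l_j,b_j}\big).$$
Finer corrections in time are thus averaged over wider sets of covariates.

We have $\int|\Theta_m|=O(m+1)$. Moreover,
$$h^{-d-1}\le\epsilon^{-1/\beta},\qquad (l_j^db_j)^{-1}=b_J^{-1}2^{-(1-\omega d)(J-j)}.$$
Summing geometric series, in the supremum norm and in the $L^2$ norm, gives
$$\sup|\Theta_m|+\int\Theta_m^2\le M\epsilon^{-1/\beta}=M2^{(1-2r)m}.\tag{5.6}$$

We claim that, for any function $w$ on $[0,\tau]$ whose supremum and Hölder constant of order $\beta$ are at most $M$,
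$$\int\Theta_m(x,y)\,w(y)\,g(x,y)\,dx\,dy=w(t)g(z_0)+O(\epsilon).\tag{5.7}$$
To prove it, write $L_b(y)=b^{-1}L((t-y)/b)$ and
$$\int l^{-d}K\Big(\frac{x_0-x}l\Big)g(x,y)\,dx=g(x_0,y)+e_l(y),\qquad |e_l|\le Ml^2,\quad|e_l''|\le M.$$
The terms of (5.7) that contain $g(x_0,y)$ telescope to
$$\int L_{b_J}(y)w(y)g(x_0,y)\,dy=w(t)g(z_0)+O(b_J^\beta).$$
The term that contains $e_h$ is $O(h^2)$. For the other terms, write $w=w(t)+O(b_j^\beta)$ on the support of $L_{b_{j+1}}-L_{b_j}$. This difference integrates affine functions to zero, so
$$\Big|\int(L_{b_{j+1}}-L_{b_j})\,w\,e_{l_j}\Big|\le M(b_j^2+b_j^\beta l_j^2)\le M\epsilon\big(4^{-j}+2^{-(2\omega-\beta)(J-j)}\big).$$
The sum over $j$ is $O(\epsilon)$, which proves (5.7).

Finally, let $\Lambda(u)=(1-|u|)_+$ and set $\psi_\nu=\sum_{m\ge0}\Lambda(\log_2\nu-m)\Theta_m$ for $\nu\ge1$. This family is $(1-2r)$-regular, by (5.6) and the bound on $\int|\Theta_m|$. For $\nu\ge1/\gamma_0$,
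$$\mathcal M(\nu)=\sum_m\int\Theta_m\,w_m\,g,\qquad w_m(y)=\Lambda\big(\log_2(\nu\Gamma(y))-m\big).$$
The number of nonzero $w_m$ is bounded, and each has $2^m\asymp\nu$. Their Hölder norms are bounded, and $\sum_mw_m(t)=1$. So (5.7) gives $\mathcal M(\nu)=g(z_0)+O(\nu^{-r})$. For $\nu<1/\gamma_0$ the bound is trivial. ∎

**Proof of Lemma 3.12.** Let $f$ be the density of $T$. Given all the pairs $(T_j,C_j)$, the positions are fixed. The $X_j$ are then independent, with densities $g(\cdot,T_j)/f(T_j)$ of $C^2$ norm at most $2M_0$. The conditional variance of $\ell_n$ is $O(n^{-2}\sum_ih_i^{-d})=O(n^{pd-1})$. Its conditional mean is
$$\frac1n\sum_{j=1}^n\frac{g(x_0,T_j)}{f(T_j)}+O\Big(\frac1n\sum_{i=1}^nh_i^2\Big).$$
The first term has mean $\ell(x_0)$ and variance $O(1/n)$. The second is $O(n^{-2p})$. ∎
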